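# Coverage of Plug-in Wasserstein Uncertainty Sets in Nonparametric Adaptive Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric adaptive robust method of Bayraktar and Chen guards against all models in a 1-Wasserstein ball around the empirical distribution of a real valued i.i.d. noise. The radius is a plug-in quantile of a Brownian bridge functional, chosen so that the ball should miss the true law with probability about $\alpha$. We determine when this is the case. For a nondegenerate law with finite mean, the probability of a miss tends to $\alpha$ for every $\alpha$ if and only if the law is in the domain of attraction of the normal distribution. Otherwise the balls are too small: the upper limit of this probability is not bounded by any constant multiple of $\alpha$. A similar dichotomy holds for laws that change with the sample size $n$. For Pareto tails of index $\beta>2$ and all but countably many $\alpha$, we compute the leading error term. It has order $n^{1/\beta-1/2}$, it always means undercoverage, and its sign is reversed by adding $(2-\sqrt{2/\pi})/n$ times the sample range to the radius. We apply the results to control problems whose horizon is short compared with the history, and to returns sampled from a Lévy process.

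**Keywords:** adaptive robust control, model uncertainty, Wasserstein distance, confidence region, coverage error, domain of attraction, multiplier bootstrap.

**MSC2010:** 93E20, 93E35, 62G15, 62G20, 60F05, 60G15, 91G10.

## 1 Introduction

In this paper we study the probability that the uncertainty sets of nonparametric adaptive robust control contain the true model. In the adaptive robust approach of [BCC+19], nature chooses the law of the noise from a confidence region that is updated after each observation. Bayraktar and Chen [BC22] made this approach nonparametric by using a Wasserstein ball around the empirical distribution. To calibrate it, they assume that the true law $F$ satisfies
$$\int_{\mathbb R}\sqrt{F(z)(1-F(z))}\,dz<\infty. \tag{1.1}$$
By [BGM99], the scaled empirical Wasserstein distance then converges in law to $\int|B(F(z))|dz$, where $B$ is a Brownian bridge. The radius is obtained by replacing $F$ with the empirical distribution in this limit and taking a quantile. Unlike radii based on concentration inequalities (cf. [FG15]), it involves no unknown constants. It can thus be computed from any data set, whether or not (1.1) holds, and one would like to know when it gives the advertised protection and in which direction it errs.

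The plug-in radius is a Gaussian multiplier bootstrap quantile. Under (1.1), its first order validity follows from [BGM99] and the conditional multiplier central limit theorem (cf. [VW96, Section 2.9]). This argument cannot be extended, because (1.1) is necessary for the central limit theorem in $L^1$, and the latter is necessary for bootstrapping the whole process (cf. [GZ90], [VW96]). Limit laws for the distance beyond (1.1) are derived in [BGM99] by weighted approximation, see also [Mas16], but their centering and scaling depend on the unknown law. Among more recent works, [IOH19] treats a multiplier bootstrap for the Wasserstein distance on a cube. General bootstrap bounds with a leading term of order $n^{-1/6}$ are given in [Gie23] under a third moment assumption, and [MS26] applies concentration of the bootstrap to two-sample Wasserstein tests. The models for our question are two results on Student's statistic: the characterization of its asymptotic standard normality in [GGM97], and the error bound in [BG96]. We are not aware of a published necessary condition for the coverage of the plug-in ball, or of a formula for its coverage error.

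Our answer is expressed through a tail ratio $\delta_n(F)$, which compares the expected range of the sample with the fluctuation of its sum. For every nondegenerate law with finite mean, the coverage error at a fixed level is $O(\delta_n\log^3(e/\delta_n))$. Our main result is a one-sided converse. If $\delta_n$ does not tend to zero, then at suitable small levels $\alpha$ the ball misses the truth with a probability that exceeds any prescribed multiple of $\alpha$. This does not follow from inconsistency of the bootstrap, which would leave open that the ball is conservative. The proof uses an exponential change of measure from the theory of self-normalized sums (cf. [JSW03]). Since the Wasserstein distance is not a sum, we combine it with an argument that fixes the signs of the excursions of the bridge. For a fixed law, the resulting condition is attraction to the normal distribution, which is strictly weaker than (1.1).

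Undercoverage also occurs within the assumption (1.1). For Pareto tails of index $\beta>2$ and all but countably many levels, we show that the probability of a miss exceeds $\alpha$ by an explicit positive multiple of $n^{1/\beta-1/2}$, to leading order. This is larger than the Berry–Esseen order $n^{-1/2}$ for every $\beta$. A correction of the radius that does not depend on $\beta$ restores the nominal coverage for large $n$.

We proceed as follows. Section 2.1 introduces the tail ratio, and Section 2.2 contains the Gaussian approximations and the finite sample bound. The converse and the characterization are proved in Section 2.3, and the coverage error is computed in Section 2.4. In Section 3 we return to the control problem.

## 2 Coverage of the Uncertainty Sets

Let $\mathcal P_1(\mathbb R)$ be the set of distributions with finite mean, equipped with the Wasserstein distance $d_{W,1}(F,F')=\int|F-F'|dz$. All true laws in this paper are nondegenerate elements of $\mathcal P_1(\mathbb R)$. Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d. with law $F$, empirical distribution $\widehat F_n$, and range $\mathrm{Rg}=Z_{(n)}-Z_{(1)}$. Let $Q_n^H$ be the quantile function, given the sample, of
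$$\sum_{i=1}^{n-1}|B(i/n)|\,(Z_{(i+1)}-Z_{(i)}),$$
where $B$ is an independent standard Brownian bridge. The uncertainty set of [BC22], indexed by the sample size, and its probability of a miss are
$$\mathcal C_n^\alpha=\Big\{F'\in\mathcal P_1(\mathbb R):d_{W,1}(\widehat F_n,F')\le \frac{Q_n^H(1-\alpha)}{\sqrt n}\Big\},\qquad \pi_n(F,\alpha)=\mathbb P(F\notin\mathcal C_n^\alpha). \tag{2.1}$$
The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1 Plug-in Radius and Tail Ratio

Write $Z_i=F^{-1}(U_i)$ with independent uniform $U_i$, and let $N(u)=\#\{i:U_i\le u\}$. We write $\mathbb P_U$ and $\mathbb E_U$ for conditioning on the sample. Let $\nu$ be the Stieltjes measure of $F^{-1}$ on $(0,1)$, so that $\int h(F(z))dz=\int h\,d\nu$ for Borel $h\ge0$ vanishing at $0$ and $1$. Let $\widehat B$ be a process that, given the sample, has the law of $\sqrt nB(N(\cdot)/n)$. Set
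$$D=n\,d_{W,1}(\widehat F_n,F)=\int|N(u)-nu|\,d\nu,\qquad \widehat H=\int|\widehat B|\,d\nu. \tag{2.2}$$
Then $\pi_n(F,\alpha)=\mathbb P(D>\hat q)$, where $\hat q$ is the $(1-\alpha)$-quantile of $\widehat H$ under $\mathbb P_U$.

Let $\check N(u)=N(u)$ for $u\le1/2$ and $\check N(u)=n-N(u)$ otherwise. Its mean is $m(u)=n\min(u,1-u)$. For $M\ge1$, put $I_M=\{m\ge M\}=[M/n,1-M/n]$. We define the *tail ratio* by
$$\delta_n(F)=\frac a{a+b},\qquad a=\int(m\wedge1)\,d\nu,\qquad b^2=n\iint_{I_1\times I_1}(u\wedge v-uv)\,\nu(du)\nu(dv). \tag{2.3}$$
Since $\mathbb E[\mathrm{Rg}]=\int(1-u^n-(1-u)^n)d\nu$, we have $a/2\le\mathbb E[\mathrm{Rg}]\le a$. The number $b^2/n$ is a winsorized variance of $F$. We will use the estimates
$$\nu(I_M)\le\frac{2b}{\sqrt M},\qquad \int_{I_M}\log(e+m)\,d\nu\le \frac{Cb\log(e+M)}{\sqrt M},\qquad \int_{I_1}\sqrt m\,d\nu\le Cb\sqrt{\log n}. \tag{2.4}$$
To obtain them, note that $n(u\wedge v-uv)$ is nonnegative, and is at least $\frac12(m(u)\wedge m(v))$ when $u$ and $v$ lie on the same side of $1/2$. Restricting the double integral to the two halves of $I_M$ gives the first estimate. The second follows by summing over the sets $\{2^jM\le m<2^{j+1}M\}$. For the third, restrict the double integral to the halves of the sets $\{2^j\le m<2^{j+1}\}$ and use the Cauchy–Schwarz inequality.

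**Lemma 2.1.** *Let the $n$-th sample have law $F_n$, and let $\Sigma_n=\sum_{i\le n}(Z_i-\mathbb EZ_i)$. Then $\delta_n(F_n)\to0$ if and only if, for some $c_n>0$, the law of $\Sigma_n/c_n$ converges to the standard normal law in $d_{W,1}$. If $F_n=F$ for all $n$, this holds if and only if $F$ is in the domain of attraction of the normal law.*

*Proof.* We have $\Sigma_n=-\int(N(u)-nu)d\nu$. The integral over $I_1$ has variance $b^2$, and is a sum of i.i.d. centered variables bounded by $\nu(I_1)\le a$. The integral over $I_1^c$ has $L^1$ norm at most $2a$. If $a/b\to0$, Lindeberg's theorem and uniform integrability give the convergence with $c_n=b$.

Conversely, let $\widetilde Z_i$ be the symmetrized variables and $\widetilde\Sigma_n$ their sum. Then $\widetilde\Sigma_n/c_n$ is uniformly integrable and asymptotically normal. By the classical criterion for normal convergence, $\max_i|\widetilde Z_i|/c_n\to0$ in probability. Lévy's inequality $\mathbb P(\max_i|\widetilde Z_i|>x)\le2\mathbb P(|\widetilde\Sigma_n|>x)$ upgrades this to convergence in $L^1$. Hence, by Jensen's inequality,
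$$a\le2\mathbb E[\mathrm{Rg}]\le4\mathbb E\max_i|\widetilde Z_i|=o(c_n),\qquad\text{while}\qquad b+2a\ge\mathbb E|\Sigma_n|\sim\sqrt{2/\pi}\,c_n.$$
The last statement holds because, in the domain of attraction of the normal law, the first absolute moments of the normalized centered sums converge [AG79]. ∎

### 2.2 Gaussian Approximation

We recall two standard facts (cf. [Bog98]). Let $x$ be a centered Gaussian element of $L^1(\nu)$, let $c\in L^1(\nu)$, and put $\Lambda=\int|x+c|d\nu$ and $\sigma^2=\iint|\mathrm{Cov}(x(u),x(v))|\,d\nu\,d\nu$. First, the distribution function of $\Lambda$ is log-concave. Second, Gaussian concentration gives, for $\theta\ge0$,
$$\mathbb Ee^{\theta\Lambda}\le e^{\theta\mathbb E\Lambda+\theta^2\sigma^2/2},\qquad\text{and hence}\qquad\|e^{\theta\Lambda}\|_2\le e^{\theta^2\sigma^2}\,\mathbb Ee^{\theta\Lambda}. \tag{2.5}$$

The first estimate in the next lemma is due to Mason and van Zwet. The second uses a dyadic construction in the spirit of [KMT75].

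**Lemma 2.2.** *The sample and processes $B_0,B_1,\widehat B$ can be defined on one probability space with the following properties. The process $B_0$ has the law of $\sqrt nB$. Given the sample, $(B_1,\widehat B)$ is centered Gaussian, with marginals distributed as $\sqrt nB$ and $\sqrt nB(N(\cdot)/n)$. With $v(u)^2=\mathbb E_U|\widehat B(u)-B_1(u)|^2$, for all $u\in(0,1)$ and $p\ge2$,*
$$\|N(u)-nu-B_0(u)\|_p+\|v(u)\|_p\le Cp^{3/2}\log(e+m(u)).$$

*Proof.* By [MZ87], $B_0$ can be chosen so that, for $1\le d\le n$ and $x\ge0$,
$$\mathbb P\Big(\sup_{m(u)\le d}|N(u)-nu-B_0(u)|>C\log d+x\Big)\le Ce^{-x/C}.$$
This bounds the first term.

For a dyadic interval $J=(l,r]$ and $u\in J$, let $J_u=(l,u]$ if $u$ is in the left half of $J$, and $J_u=(u,r]$ otherwise. Let $n_u,n',n''$ be the numbers of sample points in $J_u$, in the half containing $u$, and in the other half. Put $\lambda=n|J|/2$ and $x=n|J_u|\le\lambda\wedge m(u)$. Define, with value zero outside $J$,
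$$h_J(u)=\frac x{\sqrt{2\lambda}},\qquad \hat h_J(u)=n_u\omega,\qquad \omega=\sqrt{\frac{n''}{n'(n'+n'')}},$$
where $\omega=0$ if $n'n''=0$. The $h_J$ are the Schauder functions multiplied by $\sqrt n$. A nonzero $\hat h_J$ is the partial sum function of the unit vector in $\mathbb R^n$, indexed by the sample points, that is supported in $J$, is constant on each half, is positive on the left half, and has sum zero. These vectors form an orthonormal basis of the vectors with sum zero. Therefore, if the $g_J$ are i.i.d. standard normal and independent of the sample, $B_1=\sum g_Jh_J$ and $\widehat B=\sum g_J\hat h_J$ have the required laws, and $v^2=\sum(\hat h_J-h_J)^2$.

With $\Delta=|n'-\lambda|+|n''-\lambda|$, we claim that
$$|\hat h_J(u)-h_J(u)|\le|n_u-x|/\sqrt\lambda+C\sqrt{n_u}\,\Delta/\lambda.$$
If $\Delta\le\lambda/2$, this follows from $|\omega-(2\lambda)^{-1/2}|\le C\Delta\lambda^{-3/2}$ and $n_u\le3\lambda/2$. Otherwise it follows from $n_u\omega\le\sqrt{n_u}$ and $n_u\le3\Delta$.

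A binomial variable with mean $x$ has centered $L^p$ norm at most $Cp\sqrt{x\vee1}$. Thus, for $\lambda\ge1$,
$$\|\hat h_J(u)-h_J(u)\|_p\le Cp^{3/2}\min\big(1,\sqrt{(m(u)\vee1)/\lambda}\big).$$
The sum of these bounds over $J\ni u$ is at most $Cp^{3/2}\log(e+m(u))$. The remaining intervals containing $u$ lie in one interval $J_0$ with $n|J_0|<2$. By Bessel's inequality, they contribute at most $2$ to $\sum h_J(u)^2$, and at most the number of sample points in $J_0$ to $\sum\hat h_J(u)^2$. This completes the proof. ∎

The mean of $\int_{I_1}|B_0|d\nu$ can be much larger than $b$. We next show that its law is nevertheless spread out on the scale $b$.

**Lemma 2.3.** *Let $b>0$, and let $\Gamma_n$ be the distribution function of $\int_{I_1}|B_0|d\nu$. This law gives mass at most $C(x/b)^{1/4}$ to any interval of length $x$. Moreover, for $\gamma\in(0,1)$, the function $\Gamma_n$ is Lipschitz on $\{\Gamma_n\ge\gamma\}$ with constant $C\gamma^{-4}/b$.*

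*Proof.* Writing $B(u)=(1-u)W_{u/(1-u)}$ for a Brownian motion $W$, the variable becomes $\int|W_s|\mu(ds)$ for a finite measure $\mu$ with compact support in $(0,\infty)$. With $\bar\mu(s)=\mu([s,\infty))$, we have
$$b^2=\int\bar\mu(s)^2ds\le2\int s\bar\mu(s)\,\mu(ds).$$
By Lévy's theorem, the variable has the law of $\int(W_s-\min_{[0,s]}W)\mu(ds)$.

Put $h(s)=b^{-1}\int_0^s\bar\mu$, and decompose $W=W^\perp+\zeta h$, where $\zeta$ is standard normal and independent of $W^\perp$. Given $W^\perp$, the last integral is a convex nondecreasing function $\phi$ of $\zeta$. If $\tau_s$ is the time of the minimum of $W$ on $[0,s]$, then
$$\phi'_+(\zeta)\ge\int(h(s)-h(\tau_s))\mu(ds)\ge\frac1b\int\Big(1-\frac{\tau_s}s\Big)s\bar\mu(s)\,\mu(ds).$$
As $\tau_s/s$ has the arcsine law, Jensen's inequality gives $\mathbb E(\phi'_+(\zeta)/b)^{-1/3}\le C$. For $\eta>0$, the set of $t$ with $\phi(t)\in[y,y+x]$ and $\phi'_+(t)\ge\eta b$ has diameter at most $x/(\eta b)$. Hence $\mathbb P(\phi(\zeta)\in[y,y+x])\le C\eta^{1/3}+x/(\eta b)$, and we take $\eta=(x/b)^{3/4}$.

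In particular, $\Gamma_n$ is continuous, and its quantiles at $\gamma/2$ and $\gamma$ are at least $\gamma^4b/C$ apart. The second claim follows from the concavity of $\log\Gamma_n$. ∎

**Proposition 2.4.** *Let $\gamma\in(0,1)$. There is a constant $C_\gamma$ such that, for all $n\ge2$, $F$, $\alpha\in(0,1-\gamma]$ and $x\ge0$, with $\delta=\delta_n(F)$,*
$$|\mathbb P(D>\hat q-xb)-\alpha|\le C_\gamma\big(x+\delta\log^3(e/\delta)\big).$$
*In particular, $|\pi_n(F,\alpha)-\alpha|\le C_\gamma\delta\log^3(e/\delta)$.*

*Proof.* We may assume that $\delta$ is small in terms of $\gamma$ and, by scaling, that $b=1$, so that $a\le2\delta$. Let $p=\log(1/\delta)$ and $r=C_1\delta p^3$ with a large constant $C_1$. Using $\nu(I_1)\le a$ and (2.4) with $M=\delta^{-2}$, we get $\int_{I_1}\log(e+m)d\nu\le C\delta p$. Put
$$D'=\int_{I_1}|N(u)-nu|\,d\nu,\qquad H_j=\int_{I_1}|B_j|\,d\nu,\qquad\zeta=\int_{I_1^c}\check N\,d\nu.$$
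Clearly $|D-D'|\le a+\zeta$. By Lemma 2.2 and the Minkowski and Markov inequalities, outside an event of probability $2\delta$ we have $|D'-H_0|\le r$ and $\int_{I_1}v\,d\nu\le C\delta p^{5/2}$. Since $\mathbb E_U\widehat B(u)^2\le\check N(u)\le\check N(u)^2$, the same inequalities under $\mathbb P_U$ then give
$$\mathbb P_U\big(|\widehat H-H_1|>r+C\sqrt p\,\zeta\big)\le\delta.$$

Let $q_\pm=\Gamma_n^{-1}(1-\alpha\pm\delta)$ and $R=x+2r+C\sqrt p\,\zeta$. Outside the exceptional event,
$$\{D'>q_++R\}\subset\{D>\hat q-x\}\subset\{D'>q_--R\}.$$
If $\alpha\le\delta$, the required lower bound is trivial and $q_+$ is not needed. By Lemma 2.3, $|\mathbb P(D'>q_\pm)-\alpha|\le C_\gamma r$, and $V=|D'-q_\pm|$ satisfies $\mathbb P(V\le y)\le C_\gamma(y+r)$ for all $y\ge0$.

It remains to bound $\mathbb P(V\le R)$. Let $k$ be the number of sample points in $I_1^c$, so that $\mathbb P(k>Cp)\le\delta$. Given the restriction of $N$ to $I_1$, these points are uniform on their components of $I_1^c$. The conditional mean of $\zeta$ is therefore at most $ka$, while $V$ is fixed. The conditional Markov inequality yields
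$$\mathbb P(V\le R)\le\mathbb P(V\le2x+4r)+\delta+Cp^{3/2}a\,\mathbb E[V^{-1};V>r]\le C_\gamma(x+r),$$
because $\mathbb E[V^{-1};V>r]\le C_\gamma p$. ∎

### 2.3 Characterization of Valid Uncertainty Sets

The converse is based on the statistic
$$\mathcal E_\theta=e^{\theta D}\big/\,\mathbb E_Ue^{\theta\widehat H},\qquad\theta\ge1.$$
If $\mathcal E_\theta>1/\alpha$, then $\mathbb P_U(\widehat H\ge D)<\alpha$ by Markov's inequality, and so $D>\hat q$. Thus
$$\mathbb P(\mathcal E_\theta>1/\alpha)\le\pi_n(F,\alpha). \tag{2.6}$$
We will show that samples with too few extreme observations make a truncated mean of $\mathcal E_\theta$ exponentially large in $\theta$.

Fix $1\le M<n/2$ and write $I=I_M$. Define $f(x)=\nu([x,M/n))$ to the left of $I$, $f(x)=\nu((1-M/n,x))$ to the right of $I$, and $f=0$ on $I$. Let $k_-$ and $k_+$ count the sample points to the left and to the right of $I$, and let $S_-$ and $S_+$ be the sums of $f(U_i)$ over these points. Put
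$$k=k_-+k_+,\qquad S=\sum_if(U_i)^2,\qquad\hat\sigma^2=\sum_i(Z_i-\bar Z)^2,\qquad\hat c(u)=(S_-+S_+)\frac{N(u)}n-S_-.$$
We first bound the denominator of $\mathcal E_\theta$.

**Lemma 2.5.** *Suppose that $k<n/2$, and that the probability that $B$ has no zero in $(k/n,1-k/n)$ is at most $\frac14e^{-2\theta^2\hat\sigma^2}$. Then*
$$\mathbb E_Ue^{\theta\widehat H}\le\exp\Big(\frac{\theta^2S}2+C\theta^{2/3}(1+\sqrt S)\log(e+k)\Big)\;\mathbb E_U\exp\Big(\theta\int_I|\widehat B+\theta\hat c|\,d\nu\Big).$$

*Proof.* Write $\widehat B(u)=W(N(u))$, where now $W(s)=\sqrt nB(s/n)$. Let $\mathcal Z$ be the event that $W$ has a zero in $(k_-,n-k_+)$. The covariance of $\widehat B$ is nonnegative and has double integral $\hat\sigma^2$. By (2.5) and the Cauchy–Schwarz inequality, $\mathbb E_Ue^{\theta\widehat H}\le2\mathbb E_U[e^{\theta\widehat H};\mathcal Z]$.

Let $\eta=\theta^{-2/3}$. Subdivide $[0,k_-]$ by the points $k_-(1+\eta)^{-j}$, $j\ge0$, stopping at the first one below $1$. Subdivide $[n-k_+,n]$ in the mirror manner. This gives $d\le C\eta^{-1}\log(e+k)$ points $s_j$. On these two intervals, write $W$ as its piecewise linear interpolation plus a remainder $W^\perp$. The remainder consists of independent bridges, and it is independent of the values $W(s_j)$ and of $W$ on $[k_-,n-k_+]$.

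Let $\epsilon=-1$ on the left and $\epsilon=1$ on the right, and put $\widehat L=\int_{I^c}\epsilon\widehat B\,d\nu$ and $\widehat H_I=\int_I|\widehat B|d\nu$. For suitable weights $\mu_j\ge0$,
$$\widehat L=\sum_j\mu_j\epsilon_jW(s_j)+\int_{I^c}\epsilon W^\perp(N)\,d\nu,\qquad\widehat H\le\sum_j\mu_j|W(s_j)|+\widehat H_I+\int_{I^c}|W^\perp(N)|\,d\nu.$$

Given $|W|$, the signs of the excursions of $W$ are independent and symmetric. On $\mathcal Z$, no excursion contains both a left and a right point $s_j$. So, on $\mathcal Z$, all $\epsilon_jW(s_j)$ are nonnegative with conditional probability at least $2^{-d}$. Hence
$$\mathbb E_U\big[e^{\theta\sum\mu_j|W(s_j)|+\theta\widehat H_I};\mathcal Z\big]\le2^d\,\mathbb E_Ue^{\theta\sum\mu_j\epsilon_jW(s_j)+\theta\widehat H_I}.$$

The covariance of $\epsilon W^\perp(N)$ is nonnegative, and its variance at $u$ is at most $\eta\check N(u)$. By (2.5),
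$$\mathbb E_Ue^{\theta\int_{I^c}|W^\perp(N)|d\nu}\le\exp\Big(\theta\sqrt\eta\int_{I^c}\sqrt{\check N}\,d\nu\Big)\,\mathbb E_Ue^{\theta\int_{I^c}\epsilon W^\perp(N)d\nu}.$$
On each side of $I$, the $\nu$-measure of $\{\check N\ge j\}$ is the $j$-th largest value $f(U_i)$ on that side, which is at most $\sqrt{S/j}$. Thus $\int_{I^c}\sqrt{\check N}d\nu\le C\sqrt S\log(e+k)$. By independence, we conclude that
$$\mathbb E_Ue^{\theta\widehat H}\le e^{C\theta^{2/3}(1+\sqrt S)\log(e+k)}\,\mathbb E_Ue^{\theta\widehat L+\theta\widehat H_I}.$$

Finally, represent $\widehat B(u)=\sum_ig_i(1_{\{U_i\le u\}}-N(u)/n)$ with i.i.d. standard normal $g_i$. Then $\widehat L=-\sum_ig_i(f(U_i)-(S_-+S_+)/n)$. Its variance is at most $S$, and its covariance with $\widehat B(u)$ is $\hat c(u)$ for $u\in I$. The Cameron–Martin formula gives the result. ∎

**Theorem 2.6.** *For every $\delta_0>0$ and $K>1$ there are $\alpha_1>0$ and $n_1$ with the following property. If $n\ge n_1$ and $\delta_n(F)\ge\delta_0$, then $\pi_n(F,\alpha)>K\alpha$ for some $\alpha\in[\alpha_1,1/K]$.*

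*Proof.* By scaling, let $a+b=1$, so that $a\ge\delta_0$. Throughout, $\theta$ is large in terms of $\delta_0$ and $K$, and $n$ is large in terms of $\theta$ only. Take $M=\theta^{20}$ and $p=\theta^2\log\theta$.

*Step 1: change of measure.* Let $w(y)=e^{-y-y^2/2}$, and note that $1-y\le w(y)\le1$ for $y\ge0$. Let $d_-,d_+\in[0,M]$ be the Lebesgue integrals of $n(1-w(\theta f))$ to the left and to the right of $I$, and put $z=1-(d_-+d_+)/n$. Under $\widetilde{\mathbb P}$, let the $U_i$ be i.i.d. with density $w(\theta f)/z\le2$ and distribution function $G$. For $u\in I$,
$$c(u):=n(G(u)-u)=(d_-+d_+)G(u)-d_-.$$
Put $L=\int_{I^c}(m-\check N)d\nu=n\int_0^1f-S_--S_+$. Then
$$L\le M,\qquad D\ge L+\int_I|N(u)-nu|\,d\nu. \tag{2.7}$$

The function $w(y)-1+y$ dominates $(y-1)^+$. Also, by Fubini's theorem and (2.4), $n\int_{I_1^c}f(x)dx=a-\nu(I)\ge\delta_0-2M^{-1/2}$. Therefore
$$\frac{d\mathbb P}{d\widetilde{\mathbb P}}\,e^{\theta L-\theta^2S/2}=z^ne^{\theta n\int_0^1f}\ge\exp\Big(n\int_0^1\big(w(\theta f)-1+\theta f\big)dx-1\Big)\ge e^{\delta_0\theta-4}. \tag{2.8}$$

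*Step 2: a typical event under $\widetilde{\mathbb P}$.* The lower bound on the kernel used for (2.4) gives $n\int_{I_1}f^2dx\le2b^2$. Hence $n\int_0^1(\theta^2f^2\wedge1)dx\le4\theta^2$. For $y\ge0$, each of the functions
$$(e^{y^2/4}-1)w(y),\qquad(e^{\pm y}-1\mp y)w(y),\qquad|yw(y)-1+w(y)|$$
is at most $C(y^2\wedge1)$. By independence, it follows that
$$\widetilde{\mathbb E}e^{\theta^2S/4}\le e^{C\theta^2},\qquad\widetilde{\mathbb E}e^{|\theta S_\pm-d_\pm|}\le e^{C\theta^2}. \tag{2.9}$$
Moreover, $\widetilde{\mathbb E}e^k\le e^{CM}$.

Apply Lemma 2.2 under $\widetilde{\mathbb P}$ to the uniform variables $G(U_i)$. From now on, $B_0(u),B_1(u),\widehat B(u),v(u)$ stand for the resulting processes evaluated at $G(u)$. Then $\widehat B$ has the conditional law required in (2.2). Define
$$\xi=\int_I\big(|N-nG-B_0|+v+|\theta\hat c-c|\big)\,d\nu.$$
We have $m(G(u))\le2m(u)$ and
$$|\theta\hat c-c|\le|\theta S_--d_-|+|\theta S_+-d_+|+2M|N/n-G|.$$
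Thus Lemma 2.2, (2.4) and (2.9) give $\|\xi\|_{L^p(\widetilde{\mathbb P})}\le Cp^{3/2}M^{-1/2}\log M\le\theta^{-5}$.

Since $G(u)\le2u$ and $1-G(u)\le2(1-u)$, the covariance of $B_0$ has integral at most $4b^2\le4$ over $I\times I$. This has two consequences. First, $\hat\sigma\le\sqrt S+\hat\sigma_I$, where $\hat\sigma_I^2=\mathbb E_U(\int_I\widehat B\,d\nu)^2$ has mean at most $4$. Second, if we put
$$\Lambda_j=\int_I|B_j+c|\,d\nu,\qquad\Psi=\widetilde{\mathbb E}e^{\theta\Lambda_0}=\mathbb E_Ue^{\theta\Lambda_1},\qquad V=e^{\theta\Lambda_0}/\Psi,$$
then $\widetilde{\mathbb E}V=1$ and, by (2.5), $\widetilde{\mathbb E}V^2\le e^{8\theta^2}$. By Markov's inequality, the event
$$\Omega_0=\{S\le C\log\theta,\ k\le CM,\ \hat\sigma\le3e^p,\ \xi\le\theta^{-4},\ V\le e^p\}$$
satisfies $\widetilde{\mathbb P}(\Omega_0^c)\le5e^{-p}$. The Cauchy–Schwarz inequality then gives $\widetilde{\mathbb E}[V;\Omega_0]\ge1/2$.

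*Step 3: conclusion.* On $\Omega_0$, both $k$ and $\hat\sigma$ are bounded in terms of $\theta$. Since $B$ almost surely has zeros in $(0,1)$, Lemma 2.5 applies for large $n$.

Let $\Xi=\int_I|\widehat B-B_1|d\nu$. On $\Omega_0$ we have $\int_Iv\,d\nu\le\theta^{-4}$, so (2.5) gives $\mathbb E_Ue^{(2\theta+\theta^4)\Xi}\le C$. Hence $\mathbb E_U[e^{2\theta\Xi};\Xi>1/\theta]\le Ce^{-\theta^3}$. Splitting according to whether $\Xi\le1/\theta$, we obtain
$$\mathbb E_U\exp\Big(\theta\int_I|\widehat B+\theta\hat c|d\nu\Big)\le2\,\mathbb E_Ue^{\theta(\Lambda_1+\Xi)}\le C\Psi\big(1+e^{4\theta^2-\theta^3/2}\big)\le C\Psi.$$
By (2.7), $D\ge L+\Lambda_0-\xi$. Together with Lemma 2.5, this shows that on $\Omega_0$
$$\mathcal E_\theta\ge V\exp\big(\theta L-\theta^2S/2-\theta^{3/4}\big),$$
and the right hand side is at most $x_\theta:=e^{p+\theta M}$. Using (2.8), we get
$$\mathbb E[\mathcal E_\theta\wedge x_\theta]\ge\tfrac12\exp\big(\delta_0\theta-4-\theta^{3/4}\big).$$
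If $\pi_n(F,\alpha)\le K\alpha$ for all $\alpha\ge\alpha_1:=1/x_\theta$, then (2.6) bounds the left hand side by $1+K(p+\theta M)$. This grows only polynomially in $\theta$, which is a contradiction for large $\theta$. Finally, $\pi_n(F,\alpha)>K\alpha$ forces $\alpha<1/K$. ∎

We can now state the characterization.

**Theorem 2.7.** *For any sequence of nondegenerate laws $F_n\in\mathcal P_1(\mathbb R)$, the following are equivalent.*

*(a) $\pi_n(F_n,\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

*(b) There is $K<\infty$ such that $\limsup_n\pi_n(F_n,\alpha)\le K\alpha$ for every $\alpha\in(0,1)$.*

*(c) $\delta_n(F_n)\to0$.*

*(d) For some $c_n>0$, the law of $\Sigma_n/c_n$ converges to the standard normal law in $d_{W,1}$.*

*If $F_n=F$ for all $n$, they hold if and only if $F$ is in the domain of attraction of the normal law.*

*Proof.* In view of Lemma 2.1 and Proposition 2.4, we only need to show that (b) implies (c). Suppose that $\delta_n(F_n)\ge\delta_0>0$ along a subsequence, and let $K>2$. Theorem 2.6 gives levels $\alpha_n$ along this subsequence with a limit point $\alpha_*\in[\alpha_1,1/K]$. As $\pi_n$ is nondecreasing in $\alpha$, we have $\limsup_n\pi_n(F_n,2\alpha_*)\ge K\alpha_*$. Since $K$ is arbitrary, (b) fails. ∎

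The level produced by Theorem 2.6 may be very small. We do not claim that coverage fails at every level when (c) fails.

### 2.4 Analysis of the Coverage Error

In this section $F$ is fixed, constants may depend on it, and we assume that for some $\beta>2$,
$$z^\beta F(-z)\to c_-,\qquad z^\beta(1-F(z))\to c_+\quad(z\to\infty),\qquad0<c_-+c_+<\infty. \tag{2.10}$$
Then (1.1) holds. Let $\Gamma$ be the distribution function of $H=\int|B|d\nu$. It is log-concave, and it is continuous, by letting $n\to\infty$ in the first claim of Lemma 2.3. We call $\alpha$ *regular* if $\Gamma$ is differentiable at $q=\Gamma^{-1}(1-\alpha)$. By log-concavity, all but countably many levels are regular, and $\Gamma'(q)>0$ at each of them.

Put $r_n=n^{1/\beta-1/2}$, $M=r_n^{-1/2}$, and $I=I_M=[u_-,u_+]$. Let $\chi(m)=\sqrt m\wedge\log(e+m)$. Since $m(F(z))\le Cn|z|^{-\beta}$, we have
$$\nu(I)\le C(n/M)^{1/\beta},\qquad\int\chi(m)\,d\nu\le Cn^{1/\beta}. \tag{2.11}$$

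The leading error comes from the extreme observations, whose counts are approximately Poisson. For a Poisson variable $P$ with mean $m$, define
$$g(m)=\mathbb E|P-m|-\sqrt{2/\pi}\;\mathbb E\sqrt P,\qquad\rho_0=2-\sqrt{2/\pi}.$$
We need two preliminary results.

**Lemma 2.8.** *For all $m>0$, we have $0<g(m)<\rho_0(1-e^{-m})$.*

*Proof.* For $m\in[j,j+1]$ with an integer $j\ge0$, we have $\mathbb E|P-m|=2m^{j+1}e^{-m}/j!$. Also,
$$m/\sqrt{m+1}\le\mathbb E\sqrt P\le\sqrt{m(1-e^{-m})}.$$
The left inequality is Jensen's inequality applied to $\mathbb E\sqrt P=m\,\mathbb E(P+1)^{-1/2}$, and the right one is the Cauchy–Schwarz inequality.

Let $m<1$. Then $g(m)>0$ because $e^m(e^m-1)/m\le e(e-1)<2\pi$. Since $(1+m)^{-1/2}\ge e^{-m}$, we also have $g(m)\le\rho_0me^{-m}<\rho_0(1-e^{-m})$.

Let $m\ge1$ and $j=\lfloor m\rfloor$. Stirling's bound gives $m^je^{-m}/j!\le(2\pi j)^{-1/2}$, so
$$g(m)\le\sqrt{2/\pi}\,(j+1)\big(j^{-1/2}-(j+2)^{-1/2}\big).$$
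The right hand side decreases in $j$, and at $j=1$ it is below $0.68<\rho_0(1-e^{-1})$.

For the lower bound, we have $\mathbb E|P-m|\ge\sqrt{2m/\pi}\,e^{-1/(12m)}$. Indeed, this holds at integers by Stirling's bound, and the logarithm of the ratio of the two sides is concave on $[j,j+1]$. For $1\le m\le2$, we conclude from $1-e^{-m}<1-1/(6m)\le e^{-1/(6m)}$. For $m>2$, the inequality $\sqrt{1+y}\le1+y/2-y^2/8+y^3/16$ with $y=P/m-1$ gives
$$\mathbb E\sqrt P\le\sqrt m\Big(1-\frac1{8m}+\frac1{16m^2}\Big)<\sqrt m\,e^{-1/(12m)}.\qquad∎$$

**Lemma 2.9.** *Let $\alpha$ be regular, and let $B^\circ$ be the restriction of $B$ to $I$ minus its linear interpolation between $u_-$ and $u_+$. For each $n$, let $\mathcal T$ be a $\sigma$-field that is independent of $B^\circ$ and for which $B$ on the closure of $I^c$ is measurable. Let $Y_n$ be $\mathcal T$-measurable with $t_n:=r_n+\|Y_n\|_2\to0$. Then*
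$$\mathbb P(H+Y_n\le q)=1-\alpha-\Gamma'(q)\,\mathbb EY_n+o(t_n).$$

*Proof.* The variable $H^\circ=\int_I|B^\circ|d\nu$ is independent of $\mathcal T$, and
$$|H-H^\circ|\le L_n:=\int_{I^c}|B|\,d\nu+\nu(I)\big(|B(u_-)|+|B(u_+)|\big).$$
By (2.11), $\mathbb EL_n^2\le CMr_n^2=o(r_n)$. So there are $\eta_n\to0$ such that the event $E_n=\{L_n+|Y_n|\le\eta_n\}\in\mathcal T$ satisfies $\mathbb P(E_n^c)=o(t_n)$.

The conditional distribution function $\Gamma_{\mathcal T}$ of $H$ is log-concave. On $E_n$, its value at $y$ lies between the numbers $\mathbb P(H^\circ\le y\pm\eta_n)$, which both tend to $\Gamma(y)$. For $h\ge\eta_n$, the slope of $\log\Gamma_{\mathcal T}$ between $q$ and $q-Y_n$ lies between its slopes on $[q,q+h]$ and on $[q-h,q]$. Letting $n\to\infty$ and then $h\to0$, we get, uniformly on $E_n$,
$$\Gamma_{\mathcal T}(q-Y_n)=\Gamma_{\mathcal T}(q)-(\Gamma'(q)+o(1))Y_n.$$
Take expectations, and use $\mathbb E\Gamma_{\mathcal T}(q)=1-\alpha$ and $\mathbb E[|Y_n|;E_n^c]=o(t_n)$. ∎

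**Theorem 2.10.** *Assume (2.10), let $\alpha$ be regular, and let $\rho\ge0$. Enlarge the radius in (2.1) by $\rho\,\mathrm{Rg}/n$. The probability that the resulting ball misses $F$ is*
$$\alpha+\Big(\Gamma'(q)\big(c_-^{1/\beta}+c_+^{1/\beta}\big)\kappa_{\beta,\rho}+o(1)\Big)n^{1/\beta-1/2},\qquad\kappa_{\beta,\rho}=\int_0^\infty\Big(g(x^{-\beta})-\rho\big(1-e^{-x^{-\beta}}\big)\Big)dx.$$
*For every $\beta>2$, we have $\kappa_{\beta,0}>0$ and $\kappa_{\beta,\rho_0}<0$. Hence, for all large $n$, the coverage is below $1-\alpha$ for the original ball and above $1-\alpha$ for $\rho=\rho_0$.*

*Proof.* *Step 1: separating the tails.* Start from Lemma 2.2. Let $\mathcal T$ be generated by $N,B_0,B_1,\widehat B$ on the closure of $I^c$. We keep these restrictions and redraw the processes on $I$. Given $\mathcal T$, apply Lemma 2.2 with sample size $n'=N(u_+)-N(u_-)$ to obtain $N',B_0',B_1',\widehat B'$. With $s=(u-u_-)/(u_+-u_-)$ and $\hat s=N'(s)/n'$, set
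$$\begin{aligned}N(u)&=N(u_-)+N'(s),\\ B_j(u)&=(1-s)B_j(u_-)+sB_j(u_+)+\sqrt{(n-2M)/n'}\,B_j'(s),\\ \widehat B(u)&=(1-\hat s)\widehat B(u_-)+\hat s\widehat B(u_+)+\widehat B'(s).\end{aligned}$$
On the event $n'<n/2$, whose probability is exponentially small, we use independent points and bridges instead.

By the Markov property, the laws of $N$ and $B_0$ are unchanged, and so are the conditional laws of $B_1$ and of $\widehat B$ given the sample. Lemma 2.9 now applies to $B_0/\sqrt n$ under $\mathbb P$, and to $B_1/\sqrt n$ under $\mathbb P_U$. Furthermore, $\mathbb E_U$ of a $\mathcal T$-measurable variable depends only on the sample points outside $I$, so it is again $\mathcal T$-measurable.

Put $H_j=n^{-1/2}\int|B_j|d\nu$ and
$$Y_0=\frac1{\sqrt n}\int_{I^c}\big(|N(u)-nu|-|B_0|\big)d\nu,\qquad Y_1=\frac1{\sqrt n}\int_{I^c}\big(|\widehat B|-|B_1|\big)d\nu,\qquad Y_2=\frac{\nu(I^c\cap\{\check N\ge1\})}{\sqrt n}.$$
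These three variables are $\mathcal T$-measurable. By Lemma 2.2 and the trivial variance bounds, their integrands have $L^2$ norm at most $C\chi(m)$, so $\|Y_j\|_2\le Cr_n$ by (2.11). Define $\xi_0,\xi_1,\xi_2$ by
$$D/\sqrt n=H_0+Y_0+\xi_0,\qquad\widehat H/\sqrt n=H_1+Y_1+\xi_1,\qquad\mathrm{Rg}/\sqrt n=Y_2+\xi_2.$$

On $\{n'\ge n/2\}$ and for $u\in I$, both $N(u)-nu-B_0(u)$ and $\widehat B(u)-B_1(u)$ have $L^p$ norm at most $C_p\log n$. Indeed, they are made up of the coupling errors at $u_\pm$, the coupling errors for the $n'$ points, and the terms
$$\big(\sqrt{(n-2M)/n'}-1\big)B_j'(s),\qquad(\hat s-s)\big(\widehat B(u_+)-\widehat B(u_-)\big),$$
which have bounded moments of every order. On the same event, $0\le\xi_2\le\nu(I)/\sqrt n$. By (2.11), each $\xi_j$ therefore has $L^p$ norm at most $C_pr_nM^{-1/\beta}\log n$ there. Since $M$ is a positive power of $n$, for every fixed $\eta>0$,
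$$\mathbb P\big(|\xi_0|+|\xi_1|+\rho|\xi_2|>\eta r_n\big)=O(n^{-2}). \tag{2.12}$$

*Step 2: the plug-in quantile.* Let $J=\mathbb E_UY_1$ and $R=r_n+(\mathbb E_UY_1^2)^{1/2}$. Both are $\mathcal T$-measurable, and $\|R\|_2\le Cr_n$. Call a sample good if $R\le r_n^{1/3}$ and $\mathbb P_U(|\xi_1|>\eta r_n)\le1/n$. By Markov's inequality and (2.12), the other samples have probability $o(r_n)$. Along any sequence of good samples, Lemma 2.9 gives
$$\mathbb P_U(H_1+Y_1\le q+J\pm\eta R)=1-\alpha\pm(\eta\Gamma'(q)+o(1))R.$$
As $1/n=o(r_n)$, it follows that $|\hat q/\sqrt n-q-J|\le2\eta R$ for all good samples when $n$ is large.

*Step 3: the coverage probability.* Up to events of probability $o(r_n)$, the event $\{D\le\hat q+\rho\,\mathrm{Rg}\}$ lies between the two events $\{H_0+Y_0-J-\rho Y_2\pm3\eta R\le q\}$. Apply Lemma 2.9 and then let $\eta\to0$. The probability of a miss is
$$\alpha+\Gamma'(q)\,\mathbb E[Y_0-Y_1-\rho Y_2]+o(r_n).$$
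Since $B_0$ and $B_1$ have the same law,
$$\sqrt n\,\mathbb E[Y_0-Y_1-\rho Y_2]=\int_{I^c}\Big(\mathbb E|\check N-m|-\sqrt{\tfrac2\pi}\,\mathbb E\sqrt{\check N(1-\check N/n)}-\rho\,\mathbb P(\check N\ge1)\Big)d\nu.$$
By Step 1, the integrand is bounded in absolute value by $C(1+\rho)\chi(m)$. Substitute $u=F(\pm n^{1/\beta}x)$ for $x>0$. Then $m\le Cx^{-\beta}$ and $m\to c_\pm x^{-\beta}$, and $\check N$ converges in law, with bounded second moments, to a Poisson variable. By dominated convergence, the integral divided by $n^{1/\beta}$ tends to $(c_-^{1/\beta}+c_+^{1/\beta})\kappa_{\beta,\rho}$. The signs follow from Lemma 2.8. ∎

Under (2.10), $\delta_n(F)$ is of exact order $n^{1/\beta-1/2}$. So Theorem 2.10 also shows that the dependence on $\delta$ in Proposition 2.4 is optimal up to the logarithmic factor.

## 3 Application to Nonparametric Adaptive Robust Control

We now consider the control problem of [BC22]. A state process $X$ is driven by a Markovian control $\varphi$ and by i.i.d. noise with unknown law $F^*$. The controller starts with a history of $t_0$ observations, so the uncertainty set at time $t$ is $\mathcal C^\alpha_{t_0+t}$. Given the history, let $\mathcal Q^\varphi$ be the family of laws obtained when, at each time $t<T$, nature measurably selects the law of the next noise from this set. The controller minimizes $\sup_{\mathbb Q\in\mathcal Q^\varphi}\mathbb E_{\mathbb Q}[\ell(X_T)]$.

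### 3.1 Out-of-Sample Guarantee

Let $\Omega^\alpha$ be the event that $F^*\in\mathcal C^\alpha_{t_0+t}$ for all $0\le t<T$.

**Theorem 3.1.** *Let $F^*\in\mathcal P_1(\mathbb R)$ be nondegenerate, and let $t_0\to\infty$ with $1\le T=o(t_0/\log t_0)$. Then $\liminf\mathbb P(\Omega^\alpha)\ge1-\alpha$ for every $\alpha$ if and only if $F^*$ is in the domain of attraction of the normal law.*

*In that case, $\mathbb P(\Omega^\alpha)\to1-\alpha$. Moreover, there are numbers $\eta\to0$ and sets of histories with probability tending to $1-\alpha$ on which*
$$\mathbb E_{F^*}[\ell(X_T)\mid\text{history}]\le\sup_{\mathbb Q\in\mathcal Q^\varphi}\mathbb E_{\mathbb Q}[\ell(X_T)]+\eta$$
*holds simultaneously for all Borel dynamics, all Markovian controls, and all Borel losses with values in $[0,1]$.*

*Proof.* Necessity follows from Theorem 2.7 at $t=0$. For sufficiency, put $n=t_0$ and indicate the sample size by a subscript. Adding an observation adds a positive semidefinite term of rank at most one to the covariance of $\widehat B$. By Anderson's inequality (cf. [Bog98]), $\hat q_{n+t}\ge\hat q_n$.

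Next, $D_{n+t}\le D_n+D'_t$, where $D'_t$ is the statistic (2.2) of the $t$ new observations. The process $D'$ is a nonnegative submartingale independent of the history. By (2.4) and Lemma 2.1,
$$\mathbb ED'_T\le2a+Cb\sqrt{(T\log n)/n}=:\eta^2b,\qquad\eta\to0.$$
Doob's inequality gives $\mathbb P(\max_{t\le T}D'_t>\eta b)\le\eta$. So, on the histories with $D_n\le\hat q_n-\eta b$, the conditional probability of $\Omega^\alpha$ is at least $1-\eta$. By Proposition 2.4, these histories have probability tending to $1-\alpha$. The same is true of the event $\{D_n\le\hat q_n\}$, which contains $\Omega^\alpha$. Thus $\mathbb P(\Omega^\alpha)\to1-\alpha$.

Finally, let nature select $F^*$ whenever it belongs to the current uncertainty set, and the empirical distribution otherwise. The resulting law belongs to $\mathcal Q^\varphi$ and agrees with the true conditional law on $\Omega^\alpha$. On the histories above, the two laws are therefore within $\eta$ in total variation. ∎

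### 3.2 Utility Maximization with Frequent Observations

In the utility maximization problem of [BC22], the noise is the log-return of a stock. An investor whose data cover a fixed period can increase the sample size only by observing the price more often. The true law then changes with $n$, and Theorem 2.7 still applies.

**Corollary 3.2.** *Let the log-price be a nondeterministic Lévy process $(\mathcal L_s)$ with $\mathcal L_0=0$ and finite mean. Fix $\tau>0$, and let $F_n$ be the law of $\mathcal L_{\tau/n}$. If $\mathcal L$ has no jumps, then $\pi_n(F_n,\alpha)\to\alpha$ for every $\alpha$. If its Lévy measure is nonzero, then*
$$\sup_{0<\alpha<1}\frac1\alpha\limsup_{n\to\infty}\pi_n(F_n,\alpha)=\infty.$$

*Proof.* For every $n$, the sum $\Sigma_n$ has the law of $\mathcal L_\tau-\mathbb E\mathcal L_\tau$. By convergence of types, condition (d) of Theorem 2.7 holds if and only if this law is Gaussian. ∎

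In particular, bounded jumps of any positive intensity lead to undercoverage at small levels, even though every $F_n$ then has moments of all orders and satisfies (1.1).
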